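# Equilibrium Constraints as Bilevel Constraints: The existence of lower level objectives whose stationary points are all approximate equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equilibrium constraints given by an upper semicontinuous, properly quasimonotone function on convex bodies that depend continuously on a parameter in a compact set. We prove that there is a smooth lower level objective, in the same variables and on the same sets, for which every equilibrium is a global minimizer and every stationary point lies in a prescribed neighborhood of the equilibrium graph. No symmetry and no further monotonicity are needed. For normalized Lipschitz data in fixed lower level dimension, the objective depends in a Lipschitz way on the data, with bounds polynomial in the inverse accuracy. The tolerance cannot be removed. For an open set of parametric variational inequalities in $\mathbb{R}^3$, every continuous reformulation as a $C^1$ minimization over a fixed compact convex set has spurious stationary points, however many variables it uses.

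**Keywords:** Equilibrium constraints, bilevel problems, first order approach, merit function, properly quasimonotone, h-principle.

## 1 Introduction

We compare the program with equilibrium constraints

$$\text{MPEC:}\qquad \min_{x,y} f(x,y)\quad\text{s.t.}\quad g(x,y)\ge 0,\quad y\in H(x),\quad \phi(x,y,t)\ge 0\ \ \forall t\in H(x), \tag{1}$$

where $x\in X\subset\mathbb{R}^n$ and $H(x)\subset\mathbb{R}^m$ is convex, with the bilevel problem

$$\text{BL:}\qquad \min_{x,y} f(x,y)\quad\text{s.t.}\quad g(x,y)\ge 0,\quad y \text{ minimizes } F(x,\cdot) \text{ on } H(x), \tag{2}$$

and with its first order relaxation

$$\text{KKT:}\qquad \min_{x,y} f(x,y)\quad\text{s.t.}\quad g(x,y)\ge 0,\quad y\in H(x),\quad \langle\nabla_yF(x,y),t-y\rangle\ge 0\ \ \forall t\in H(x). \tag{3}$$

Lin and Still [13] proved the existence of feasible points for the equilibrium constraint in (1) when $\phi$ is properly quasimonotone. They also observed that MPEC appears to be more complicated than BL, because its natural lower level problem depends on its own solution. We ask whether this difference can be removed by a better choice of the lower level objective.

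It can, to any prescribed accuracy. Write $M_{MPEC}(\phi)$, $M_{BL}(F)$ and $M_{KKT}(F)$ for the three feasible sets without the constraint $g\ge0$. Let $X$ be compact, let the $H(x)$ be convex bodies depending continuously on $x$, and let $\phi$ be upper semicontinuous and properly quasimonotone. We show that for every neighborhood $U$ of $M_{MPEC}(\phi)$ there is a smooth $F$ with

$$M_{MPEC}(\phi)\ \subseteq\ M_{BL}(F)\ \subseteq\ M_{KKT}(F)\ \subseteq\ U . \tag{4}$$

Thus the equilibrium constraint is approximately a bilevel constraint for which the first order approach is valid. On the other hand, the inclusion $M_{KKT}(F)\subseteq M_{MPEC}(\phi)$ can be unattainable, even with additional variables and after a small perturbation of the data.

Section 2 discusses earlier work, and Section 3 fixes the assumptions. Section 4 proves a quantitative theorem for Lipschitz data and deduces (4), with consequences for feasibility and for games. Section 5 contains the negative result. The topological tools are collected in the Appendix.

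## 2 Comparison between the three constraints

KKT is the special case $\phi=\langle\nabla_yF(x,y),t-y\rangle$ of MPEC. A variational inequality $\phi=\langle v(x,y),t-y\rangle$ with smooth $v$ has this form only if $D_yv$ is symmetric (see [6]). The classes are compared structurally in [3] and [13].

One can always turn MPEC into BL by minimizing a gap function. Differentiable gap functions were introduced by Fukushima [8] for variational inequalities and extended to equilibrium problems by Mastroeni [14]. Their stationary points are known to be solutions under monotonicity or regularity conditions on the Jacobian (see also [6]). In general the step from BL to KKT adds points far from the feasible set. This is the failure of the first order approach pointed out by Mirrlees [16].

On the topological side, Parusiński [17] showed that gradient fields on a ball have no homotopy invariant beyond the degree (see also [1]). Phillips [18] showed that a nowhere vanishing field on a connected open manifold is homotopic to a nowhere vanishing gradient. These results give no bounds. Moreover, in our problem the set that must be free of critical points changes, together with its topology, as the data vary.

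We use this type of h-principle only for a periodic model that is independent of the data and of the accuracy. The model is a parametric version of the immersed punctured torus used by Kirby [12]. The rest of the construction is explicit. Its main step transports all unwanted critical points along one closed curve into the set of approximate solutions.

**Remark.** Our results concern the structure of the problems and do not give a faster algorithm. The value of our objective at one point depends on the data on the whole lower level set, and the bounds are exponential in $m$. For the computational cost of fixed points and of stationary points see [11] and [7].

## 3 The reformulation problem and preliminaries

Throughout, $B$ is the closed Euclidean unit ball of $\mathbb{R}^m$, and smooth means $C^\infty$. A point $y$ of a convex set $K$ is *stationary* for $F$ on $K$ if $\langle\nabla F(y),t-y\rangle\ge0$ for all $t\in K$.

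**Definition 1** (cf. [13]). A function $\psi(y,t)$ is *properly quasimonotone* on a convex set $K$ if $\max_j\psi(y,t_j)\ge0$ whenever $t_1,\dots,t_k\in K$ and $y\in\mathrm{co}\{t_1,\dots,t_k\}$.

This holds if $\psi(y,y)\ge0$ and $\psi(y,\cdot)$ is quasiconvex. In particular it holds for every variational inequality, monotone or not. Our assumptions on (1) are the following.

**(A1)** $X$ is compact, $H$ is continuous, and each $H(x)$ is compact and convex with nonempty interior.

**(A2)** $\phi:X\times\mathbb{R}^m\times\mathbb{R}^m\to\mathbb{R}$ is upper semicontinuous, and $\phi(x,\cdot,\cdot)$ is properly quasimonotone on $H(x)$.

If $X$ is a single point, (4) is easy. One picks a solution $\bar y$ and multiplies $1+|y-\bar y|^2$ by a cutoff function that vanishes on the solution set. The difficulty lies in the parameter.

**Example.** Let $X=[-1,1]$, $H(x)=[-2,2]$ and $v(x,y)=y^3-y-x$. The solutions form an S-shaped curve, and a thin neighborhood of it contains the graph of no continuous function $\bar y(x)$. The regularized gap function does not help either. For $x=1/2$ it equals $v^2/2$ near $y=-1/\sqrt3$, and it has a local minimizer there that is not a solution. Here $F=\int v\,dy$ has the right stationary points, but for $m\ge2$ such a primitive rarely exists.

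For the quantitative result we normalize the data. Fix $m\ge1$ and $0<\rho\le1$. Let $\mathcal P$ be the set of pairs $d=(K,\psi)$ such that

* $K$ is compact and convex with $\rho B\subseteq K\subseteq B$;
* $\psi:B\times B\to\mathbb{R}$ is 1-Lipschitz in each argument and properly quasimonotone on $K$.

The distance $\mathrm{dist}(d,d')$ is the Hausdorff distance of $K$ and $K'$ plus $\|\psi-\psi'\|_\infty$. The *gap*

$$\Gamma_d(y)=\max\{0,\ -\min_{t\in K}\psi(y,t)\},\qquad y\in B,$$

is 1-Lipschitz in $y$ and in $d$. Its zeros in $K$ are the equilibria. Since $\psi(0,0)\ge0$, we have $\psi\ge-2$ and $\Gamma_d\le2$.

The following terminology keeps track of the constants. Let $0<\varepsilon\le1/2$. A quantity is *moderate* if it is bounded by $C\varepsilon^{-\alpha m}$, where $C=C(m,\rho)$ and $\alpha$ is an absolute constant. A family $(u_d)_{d\in\mathcal P}$ of smooth maps is *tame* if, for each $j$, the derivatives of order at most $j$ of $u_d$ and of $(u_d-u_{d'})/\mathrm{dist}(d,d')$ are moderate on the bounded set where the maps are used. Here $C$ and $\alpha$ may also depend on $j$.

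Tameness is preserved by sums, products, compositions and integration over intervals of moderate length. A family with these bounds for $j=0$ becomes tame when it is mollified at a radius whose reciprocal is moderate. The number of such operations used below does not depend on $m$. We usually omit the index $d$.

Finally, fix a smooth $\beta:\mathbb{R}\to[0,1]$ with $\beta=0$ on $(-\infty,1/2]$ and $\beta=1$ on $[3/4,\infty)$.

## 4 Existence of lower level objectives

Our basic result treats all problems in $\mathcal P$ at once. Its constants therefore do not depend on the number of upper level variables.

**Theorem 1** *There are an absolute constant $\alpha$ and a constant $C=C(m,\rho)$ with the following property. Let $0<\varepsilon\le1/2$ and $\Lambda=C\varepsilon^{-\alpha m}$. To each $d=(K,\psi)\in\mathcal P$ one can assign a smooth function $F_d:\mathbb{R}^m\to[0,\infty)$ such that*

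(i) *$F_d(y)=0$ for all $y\in B$ with $\Gamma_d(y)\le\varepsilon/4$;*

(ii) *for all $y\in K$ with $\Gamma_d(y)\ge\varepsilon$,*
$$\min_{t\in K}\langle\nabla F_d(y),t-y\rangle\le-1/\Lambda\ ;$$

(iii) *$\|F_d\|_{C^2(B)}\le\Lambda$ and $\|F_d-F_{d'}\|_{C^2(B)}\le\Lambda\,\mathrm{dist}(d,d')$ for all $d,d'\in\mathcal P$.*

The proof needs two lemmas. The first replaces the equilibrium problem by a vector field, and the second replaces the vector field by a gradient.

Let $\gamma$ be the gauge of $K$ and put $\pi(y)=y/\max\{1,\gamma(y)\}$. The gauge is $1/\rho$-Lipschitz, and $\pi$ is an $\ell$-Lipschitz retraction onto $K$ with $\ell=1+1/\rho$. On bounded sets both are Lipschitz in $K$. Put

$$\eta=\frac{\varepsilon}{16\ell},\qquad Z=\{y\in K\mid\gamma(y)<1-\eta/2,\ \ \Gamma(y)<\varepsilon\}.$$

**Lemma 1** *There is a tame family of fields $v:\mathbb{R}^m\to\mathbb{R}^m$, with a common Lipschitz constant $L=C(m,\rho)\varepsilon^{-2}\ge1$, such that $v(y)=y$ for $|y|\ge3$ and $|v(y)|\ge1$ for $y\notin Z$.*

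**Proof.** For $y\in\mathbb{R}^m$ and $t\in B$ define

$$w(y,t)=\big(-\psi(\pi(y),\pi(t))-\varepsilon/4\big)_+,\qquad \bar t(y)=\frac{\int_B\pi(t)\,w(y,t)\,dt}{\max\{\mu,\int_Bw(y,t)\,dt\}},$$

where $\mu=\frac\varepsilon8\,\mathrm{vol}(\frac\eta2B)$. Then $\bar t(y)\in K$, because $0\in K$.

If $\Gamma(\pi(y))\ge\varepsilon/2$, choose $t_0\in K$ with $\psi(\pi(y),t_0)\le-\varepsilon/2$. Then $w(y,\cdot)\ge\varepsilon/8$ on $B\cap(t_0+\eta B)$, so $\int_Bw\,dt\ge\mu$. In this case $\bar t(y)$ is a weighted average of points $\pi(t)$ with $w(y,t)>0$.

Let $t^*$ be the mollification of $\bar t$ at radius $\eta$. It is tame, takes values in $K$, and satisfies $|Dt^*|\le C(m)/\eta$. We claim that

$$|y-(1-\eta)t^*(y)|\ge\rho\eta/2\qquad\text{for } y\notin Z. \tag{5}$$

If $\gamma(y)\ge1-\eta/2$, subadditivity gives $\gamma(y-(1-\eta)t^*(y))\ge\eta/2$, and (5) follows.

Otherwise $y\in K$ and $\Gamma(y)\ge\varepsilon$. Consider the compact set $A=\{t\in K\mid\psi(y,t)\le-\varepsilon/8\}$. For $|y'-y|\le\eta$ we have $|\pi(y')-y|\le\varepsilon/16$. Hence $\Gamma(\pi(y'))\ge\varepsilon/2$, and $w(y',t)>0$ implies $\pi(t)\in A$. So $\bar t(y')\in\mathrm{co}\,A$, and therefore $t^*(y)\in\mathrm{co}\,A$. By proper quasimonotonicity, $\psi(t^*(y),t)\ge0$ for some $t\in A$. Thus $|y-t^*(y)|\ge\varepsilon/8\ge2\eta$, which gives (5).

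Choose a smooth $\chi_0:\mathbb{R}^m\to[0,1]$ equal to 1 on $2B$ and to 0 outside $3B$, and put

$$v(y)=\Big(1+\frac{2\chi_0(y)}{\rho\eta}\Big)\Big(y-\chi_0(y)(1-\eta)t^*(y)\Big).$$

On $2B\setminus Z$ we have $|v|\ge1$ by (5). Outside $2B$ the second factor has norm at least 1. The other assertions follow from the formula. □

**Lemma 2** *For the fields $v$ of Lemma 1 there are a number $R=R(m)\ge1$ and a tame family of functions $W:\mathbb{R}^m\to\mathbb{R}$ such that $\nabla W(y)=y$ for $|y|\ge R$, and $1/|\nabla W|$ is moderate on $\{y\mid|v(y)|\ge1\}$.*

**Proof.** For $m=1$ take $W(y)=\int_0^yv$. Let $m\ge2$. For $z=(z_1,z')\in\mathbb{R}\times\mathbb{R}^{m-1}$ write $\Delta(z)=\mathrm{dist}(z',\mathbb{Z}^{m-1})$.

*Step 1: a closed tube.* Fix a *U-turn*, that is, an arc in $[0,1]^2$ which joins the half-lines $(-\infty,0]\times\{0\}$ and $(-\infty,0]\times\{1\}$ into a smooth embedded curve. Let $0<h\le1$, to be chosen in Step 2, and let $J=\lceil5/h\rceil$. Consider the *rows*

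$$[-5,5]\times\{hk\},\qquad k\in\{-J+1,\dots,J\}^{m-1}.$$

Order them so that consecutive indices $k$ are lattice neighbors. Join consecutive rows, alternately on the right and on the left, by U-turns scaled by $h$. The number of rows is even, so both free ends are on the left. Prolong them to $y_1=-7$ and join them by a U-turn scaled by their distance.

We obtain a smooth closed curve $c(s)$, parametrized by arc length, of period $S\le C(m)h^{1-m}$. Let $E(s)$ be a parallel orthonormal frame of its normal bundle, and put

$$\Psi(s,u)=c(s)+hE(s)u,\qquad s\in\mathbb{R},\quad u\in\mathbb{R}^{m-1},\ |u|\le r .$$

Two points of the curve at distance less than $h$ lie on one piece consisting of a U-turn and its two straight legs. So for a small absolute constant $r\le1/4$, the map $\Psi$ parametrizes an embedded tube. The only identifications are those generated by $\Psi(s+S,u)=\Psi(s,Qu)$, where $Q$ is a fixed orthogonal matrix. For $j\ge1$, the derivatives of order $j$ of $\Psi$ and of its local inverses are $O(h^{-j})$.

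A point $y\in4B$ lies in the tube if and only if $\Delta(y/h)\le r$. Moreover,

$$y=\Psi(s,u)\in4B\quad\Longrightarrow\quad y_1=c_1(s),\quad\Delta(y/h)=|u|. \tag{6}$$

*Step 2: oscillating functions.* Lemma 4 of the Appendix, applied with $r/2$, gives a number $0<\sigma\le1/2$ and a smooth map $P(\tau,\theta,z)\in\mathbb{R}^m$, defined for $\tau\in[0,1]$ and periodic in $\theta$ and $z$. Both depend only on $m$. They have these properties:

* $P=0$ for $\tau=1$, and $P$ is independent of $\theta$ where $\Delta(z)\ge r/2$.
* If $\Delta(z)\ge r/2$ or $|z_1-\theta|\le\sigma$, the singular values of $I+D_zP$ are at least $\sigma$. If in addition $\tau=0$, those of $D_zP$ are at least 32.

Choose a smooth $\tau:\mathbb{R}^m\to[0,1]$ equal to 0 on $3B$ and to 1 outside $4B$. Define

$$W_\theta(y)=\tfrac12|y|^2+h\,\big\langle v(y),P(\tau(y),\theta,y/h)\big\rangle .$$

Then $W_\theta(y)=|y|^2/2$ outside $4B$, and

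$$|\nabla W_\theta(y)-y-(D_zP)^Tv(y)|\le C_1hL,\qquad C_1=C_1(m).$$

Fix $h=c_0/L$, where $c_0=c_0(m)>0$ is so small that $C_1hL\le\sigma$ and $\sqrt m\,hL\le1/8$. Then $1/h$ and $S$ are moderate. We claim that

$$|\nabla W_\theta(y)|\ge\sigma\quad\text{if } |v(y)|\ge\tfrac18\ \text{ and }\ \Big(\Delta(y/h)\ge\tfrac r2\ \text{ or }\ |y_1/h-\theta|\le\sigma\Big). \tag{7}$$

Indeed, for $|y|\le3$ we have $\tau=0$, so $|y+(D_zP)^Tv|\ge4-3\ge2\sigma$. For $|y|\ge3$ we have $v=y$, so $|y+(D_zP)^Tv|\ge3\sigma$.

Thus $W_\theta$ behaves as required outside the core $|u|<r/2$ of the tube, and also in a thin slab whose position $\theta$ we may choose. It remains to compress each stretch of the core on which $|v|$ is large into such a slab.

*Step 3: compression along the curve.* Put $a(s)=1-\beta(|v(c(s))|)$ and $\omega=1/(4L)$. Call $s$ an *anchor* if $|v(c(s))|\le1/4$. If $s$ is an anchor, then $a=1$ on $[s-\omega,s+\omega]$. Anchors exist, since $v$ has a zero in $3B$ by Brouwer's theorem and some row passes within $\sqrt m\,h$ of it.

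Fix a smooth nondecreasing function $\kappa$ with $\kappa=0$ on $(-\infty,-1]$ and $\kappa(q)+\kappa(-q)=1$. For $0\le\delta\le1$ define

$$T_\delta(s)=\int_0^s\big(\delta+(1-\delta)a(s')\big)\,ds',\qquad \lambda_\delta(s)=s-S+\int_{s-S}^{s+S}\kappa\Big(\frac{T_\delta(s)-T_\delta(s')}{\omega}\Big)\,ds'.$$

Clearly $\lambda_\delta(s+S)=\lambda_\delta(s)+S$ and $|\lambda_\delta(s)-s|\le S$. Since there is an anchor, $T_\delta$ increases by at least $2\omega$ over each period. So the last integrand equals 1 at the lower limit and 0 at the upper limit, and

$$\lambda_\delta'(s)=\frac{T_\delta'(s)}{\omega}\int_{s-S}^{s+S}\kappa'\Big(\frac{T_\delta(s)-T_\delta(s')}{\omega}\Big)\,ds' .$$

We record four facts.

(a) $\lambda_\delta'\ge T_\delta'\ge\delta$. To see this, insert the factor $T_\delta'(s')\le1$ into the integral, which then equals $\omega$.

(b) $\lambda_0'(s)=0$ wherever $a(s)=0$.

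(c) $\lambda_\delta(s)=s$ at every anchor. Indeed, there $T_\delta(s)-T_\delta(s')=s-s'$ for $|s-s'|\le\omega$. So the integrand defining $\lambda_\delta(s)$ equals $\kappa((s-s')/\omega)$ throughout, and its integral is $S$.

(d) $|\lambda_\delta-\lambda_0|\le2S^2\|\kappa'\|_\infty\,\delta/\omega$, because $|T_\delta'-T_0'|\le\delta$.

Fix $\delta=\sigma h\omega/(2S^2\|\kappa'\|_\infty)$. Then $1/\delta$ is moderate and

$$|\lambda_\delta-\lambda_0|\le\sigma h. \tag{8}$$

Choose a smooth $\chi:[0,r]\to[0,1]$ equal to 1 on $[0,r/2]$ and to 0 near $r$. Let $\Phi$ be the identity outside the tube, and put

$$\Phi(\Psi(s,u))=\Psi\big(s+\chi(|u|)(\lambda_\delta(s)-s),\,u\big).$$

This respects the identifications in Step 1. In the coordinates $(s,u)$ the map fixes $u$, and by (a) its first component has $s$-derivative at least $\delta$. Hence $\Phi$ is a diffeomorphism of $\mathbb{R}^m$, and $\|(D\Phi)^{-1}\|$ is moderate.

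*Step 4: the function $W$.* Put $\theta(s)=c_1(\lambda_0(s))/h$. This function has period $S$. Define

$$W(y)=W_{\theta(s)}(\Phi(y))\ \text{ for } y=\Psi(s,u),\qquad W(y)=W_0(y)\ \text{ outside the tube}.$$

If $|u|\ge r/2$, then either $\Phi(y)\notin4B$ or, by (6), $\Delta(\Phi(y)/h)\ge r/2$. In both cases $W_\theta(\Phi(y))$ is independent of $\theta$. So $W=W_0\circ\Phi$ outside the core, and $W$ is smooth.

The tube and the numbers $h,\omega,\delta$ do not depend on $d$. The formulas therefore show in turn that $a$, $\lambda_0$, $\lambda_\delta$, $\Phi$, $\theta$ and $W$ are tame. Also $W(y)=|y|^2/2$ for $|y|\ge R$, where $R=R(m)$ is chosen so that the interior of $RB$ contains $4B$ and the tube.

Now let $|v(y)|\ge1$. If $y$ is outside the tube, then $|y|>4$ or $\Delta(y/h)>r$. So $|\nabla W(y)|\ge\sigma$, directly in the first case and by (7) in the second.

Suppose $y=\Psi(s,u)$. Then $|v(c(s))|\ge7/8$, so $a=0$ near $s$. By (b), the function $\theta$ is constant near $s$. Hence

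$$\nabla W(y)=D\Phi(y)^T\,\nabla W_{\theta(s)}(\hat y),\qquad \hat y=\Phi(y)=\Psi(\hat s,u).$$

The number $\hat s$ lies between $s$ and $\lambda_\delta(s)$. The function $\lambda_\delta$ is strictly increasing and fixes all anchors, and $s$ is not an anchor. So the closed interval between $s$ and $\lambda_\delta(s)$ contains no anchor. Therefore $|v(\hat y)|\ge1/4-hL\ge1/8$. There are three cases.

* If $|\hat y|>4$, then $\nabla W_{\theta(s)}(\hat y)=\hat y$.
* If $|\hat y|\le4$ and $|u|\ge r/2$, then (7) applies by (6).
* If $|\hat y|\le4$ and $|u|<r/2$, then $\hat s=\lambda_\delta(s)$. By (6) and (8), $|\hat y_1/h-\theta(s)|\le\sigma$, so (7) applies again.

In all cases $|\nabla W(y)|\ge\sigma/\|D\Phi(y)^{-1}\|$. □

**Proof of Theorem 1.** We first adapt $W$ to the boundary of $K$. Let $e$ be the mollification, at radius $\rho\eta/8$, of

$$\frac{32R}{\rho\eta}\,\big(\gamma-1+\eta/4\big)_+ .$$

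The function $e$ is tame, convex and nonnegative. It vanishes where $\gamma\le1-\eta/2$, and it is at least $2R/\rho$ where $\gamma\ge1-\eta/16$. Convexity and $e(0)=0$ give $\langle\nabla e(y),y\rangle\ge0$.

Put $\Xi(y)=(1+e(y))y$. Then $D\Xi=(1+e)I+y\,\nabla e^T$, and the formula for the inverse of a rank one update gives $\|(D\Xi)^{-1}\|\le1+|y||\nabla e|$. Let $\tilde F=W\circ\Xi+\Lambda_0$, where $\Lambda_0$ is a moderate constant, independent of $d$, that makes $\tilde F$ nonnegative.

We check (ii) for $\tilde F$. Let $y\in K$ with $\Gamma(y)\ge\varepsilon$. If $\gamma(y)\ge1-\eta/16$, then $|y|\ge\rho/2$ and so $|\Xi(y)|>R$. Hence

$$\langle\nabla\tilde F(y),y\rangle=(1+e)\big(1+e+\langle\nabla e,y\rangle\big)|y|^2\ge|\Xi(y)|^2\ge1,$$

and we take $t=0$.

If $\gamma(y)<1-\eta/16$, then $K$ contains the ball of radius $\rho\eta/16$ around $y$. Moreover $\Xi(y)\notin Z$, because either $\Xi(y)=y$ or $\gamma(\Xi(y))\ge\gamma(y)>1-\eta/2$. By Lemmas 1 and 2, $1/|\nabla\tilde F(y)|$ is moderate. We take $t=y-\frac{\rho\eta}{16}\nabla\tilde F(y)/|\nabla\tilde F(y)|$.

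Finally, extend $\Gamma$ to $\mathbb{R}^m$ by composing it with the projection onto $B$, and let $\Gamma^*$ be its mollification at radius $\varepsilon/8$. Define

$$F_d=\beta(\Gamma^*/\varepsilon)\,\tilde F .$$

Since $|\Gamma^*-\Gamma|\le\varepsilon/8$, the first factor vanishes where $\Gamma\le\varepsilon/4$, and it equals 1 near each point where $\Gamma\ge\varepsilon$. This proves (i) and (ii). The family $F_d$ is tame, which gives (iii). □

We now return to problem (1).

**Theorem 2** *Let (A1) and (A2) hold, and let $U$ be a relatively open subset of $\mathrm{graph}\,H$ containing $M_{MPEC}(\phi)$. Then there is a smooth $F:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}$ with*

$$M_{MPEC}(\phi)\subseteq M_{BL}(F)\subseteq M_{KKT}(F)\subseteq U .$$

*There is also a polynomial $F$ with $M_{KKT}(F)\subseteq U$.*

**Proof.** An interior point of $H(x)$ remains interior for nearby parameters. A partition of unity therefore gives a smooth map $z$ with $z(x)\in\mathrm{int}\,H(x)$ on $X$. After a substitution $y\mapsto(y-z(x))/R_1$ with a large constant $R_1$, we may assume that $\rho B\subseteq H(x)\subseteq B$ for all $x\in X$ and some $\rho>0$.

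On the compact set $X\times B\times B$ put $\phi_j(\zeta)=\max_{\zeta'}\big(\phi(\zeta')-j|\zeta-\zeta'|\big)$. These functions are $j$-Lipschitz and decrease pointwise to $\phi$. They are properly quasimonotone because $\phi_j\ge\phi$. The sets

$$M_j=\{(x,y)\in\mathrm{graph}\,H\mid\phi_j(x,y,t)\ge-1/j\ \ \forall t\in H(x)\}$$

are compact and decrease to $M_{MPEC}(\phi)$. Fix $j\ge2$ with $M_j\subseteq U$.

Apply Theorem 1 with $\varepsilon=1/j^2$. The map $d(x)=(H(x),\phi_j(x,\cdot,\cdot)/j)$ from $X$ to $\mathcal P$ is continuous. We have $\Gamma_{d(x)}(y)=0$ on $M_{MPEC}(\phi)$, and $\Gamma_{d(x)}(y)>\varepsilon$ on $\mathrm{graph}\,H\setminus U$.

Choose finitely many points $x_i\in X$ and smooth functions $\nu_i\ge0$ with sum 1 on $X$ such that

$$\mathrm{dist}(d(x),d(x_i))\le\min\{\varepsilon/4,\ 1/(4\Lambda^2)\}\qquad\text{if } x\in X,\ \nu_i(x)>0 .$$

Put $F(x,y)=\sum_i\nu_i(x)F_{d(x_i)}(y)$. This function is nonnegative, and by (i) it vanishes on $M_{MPEC}(\phi)$. This gives the first inclusion. The second holds because $H(x)$ is convex. By (ii) and (iii),

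$$\min_{t\in H(x)}\langle\nabla_yF(x,y),t-y\rangle\le-1/(2\Lambda)\qquad\text{on }\mathrm{graph}\,H\setminus U,$$

which gives the third. In the original coordinates, the left side remains negative when $F$ is replaced by a sufficiently $C^1$-close polynomial. □

The first consequence identifies, up to approximation, the constraints for which the first order approach can be made valid.

**Corollary 1** *Let (A1) hold. For a nonempty compact set $M\subseteq\mathrm{graph}\,H$ the following are equivalent, with limits taken in the Hausdorff metric:*

(a) *$M=\lim M_{MPEC}(\phi_k)$ for some $\phi_k$ satisfying (A2);*

(b) *$M=\lim M_{BL}(F_k)=\lim M_{KKT}(F_k)$ for some smooth $F_k$;*

(c) *$M=\lim M_{KKT}(F_k)$ for some smooth $F_k$.*

**Proof.** For (a) ⇒ (b), apply Theorem 2 to the $1/k$-neighborhood of $M_{MPEC}(\phi_k)$. The implication (b) ⇒ (c) is trivial. For (c) ⇒ (a), take $\phi_k=\langle\nabla_yF_k,t-y\rangle$. □

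We next include the constraint $g\ge0$. Part (a) shows that restricting to gradient fields does not enlarge the class of constraints $(g,H)$ that guarantee feasibility.

**Corollary 2** *Let (A1) hold and let $f$ and $g$ be continuous.*

(a) *Problem (1) is feasible for every $\phi$ satisfying (A2) if and only if problem (3) is feasible for every polynomial $F$.*

(b) *Let $\phi$ satisfy (A2), let (1) be feasible with optimal value $f^*$, and let $\varepsilon>0$. Then there is a smooth $F$ for which the optimal values of (2) and (3) both lie in $[f^*-\varepsilon,f^*]$.*

**Proof.** (a) Problem (3) is a special case of (1). Conversely, if (1) is infeasible for some $\phi$, apply Theorem 2 with $U=\mathrm{graph}\,H\setminus\{g\ge0\}$.

(b) Apply Theorem 2 with $U=\mathrm{graph}\,H\setminus\{g\ge0,\ f\le f^*-\varepsilon\}$. □

**Corollary 3** *Fix the numbers of players and strategies of a finite game, and let $\varepsilon>0$. Let $x\in[0,1]^n$ be the payoffs and $y$ a mixed profile. There are a smooth function $F(x,y)$ and a step size such that, for every $x$, all Nash equilibria minimize $F(x,\cdot)$ over the mixed profiles, and all accumulation points of projected gradient descent, from any starting profile, are $\varepsilon$-Nash equilibria.*

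**Proof.** Work in the affine hull of the product of simplices. Let $\phi=\sum_i\big(u_i(y)-u_i(t_i,y_{-i})\big)$, where $u_i$ is the expected payoff of player $i$. This function is affine in $t$ and vanishes for $t=y$, so (A2) holds. Apply Theorem 2 with $U=\{\min_t\phi>-\varepsilon\}$. If the step size is below the reciprocal of a uniform Lipschitz constant of $\nabla_yF$, all accumulation points are stationary. □

**Remark.** In some games no dynamics has exactly the Nash equilibria as its chain recurrent set [15]. For a single nondegenerate game, convergent dynamics can be built from its equilibria [2]. The dynamics in Corollary 3 depends smoothly on the payoffs and covers degenerate games, at the price of the tolerance $\varepsilon$. It uses the payoffs of all players.

## 5 Nonexistence of exact reformulations

We show that the neighborhood $U$ in Theorem 2 is needed, even for a much weaker notion of reformulation.

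**Definition 2.** An *exact reformulation* of a set $M\subseteq X\times\mathbb{R}^m$ consists of

* a nonempty compact convex set $C\subset\mathbb{R}^k$, where $k\ge1$ is arbitrary,
* a function $F:X\times\mathbb{R}^k\to\mathbb{R}$ with $F$ and $\nabla_uF$ continuous,
* a continuous map $Y:X\times C\to\mathbb{R}^m$,

such that $(x,Y(x,u))\in M$ whenever $u$ is stationary for $F(x,\cdot)$ on $C$.

We do not require that all points of $M$ arise in this way. Let $\mathcal H:\mathbb{R}^4=\mathbb{C}^2\to\mathbb{R}^3$ be the Hopf map, $\mathcal H(\xi_1,\xi_2)=(2\xi_1\bar\xi_2,\ |\xi_1|^2-|\xi_2|^2)$. It satisfies $|\mathcal H(\xi)|=|\xi|^2$.

**Theorem 3** *Let $H(x)=3B$ and $\phi=\langle v(x,y),t-y\rangle$. The set $M_{MPEC}(\phi)$ has no exact reformulation in either of the following cases.*

(a) *$m=2$, $y\in\mathbb{C}$, $X=\{(w,b)\in\mathbb{R}\times\mathbb{C}\mid|w|\le1,\ |b|\le100\}$, and*
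$$v=(|y|^2-1+iw)\,y-b .$$

(b) *$m=3$, $X=\{(w,A,b)\in\mathbb{R}\times\mathbb{R}^{3\times4}\times\mathbb{R}^3\mid|w|\le1,\ \|A\|\le1,\ |b|\le100\}$, and $v$ is any map sufficiently close in $C^2(X\times3B)$ to*
$$\mathcal H(\xi)+A\xi+|y|^2y-b,\qquad\xi=(w,y).$$

**Proof.** A continuous map from a compact domain to a Euclidean space is called *essential* if it has no zero on the boundary and its boundary values have no zero-free continuous extension. By Lemma 5(i), this property is preserved by homotopies without zeros on the boundary.

*Step 1: common features of the two cases.* In case (b) we shall fix $A$, so that the parameter is $(w,b)$ in both cases. We claim that there are a continuous map $V:[-1,1]\times2B\to20B$, a point $b_*\in20B$ and a compact domain $\Omega\subset2B$ such that

1. a point $y\in2B$ is a solution for $(w,b)$ if and only if $V(w,y)=b$;
2. all solutions for $(0,b_*)$ lie in the interior of $2B$;
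3. for all small $\delta>0$ and all closed balls $D\subset\mathbb{R}^k$ centered at 0, the map $(w,y,u)\mapsto(V(w,y)-b_*,u)$ is essential on $[-\delta,\delta]\times\Omega\times D$.

In case (a) take $V=v+b$, $b_*=0$ and $\Omega=\{1/2\le|y|\le3/2\}$. On the slice where $y$ is real and positive, the map in property 3 is $((y^2-1)y,\ wy,\ u)$. It has a single zero, which is nondegenerate, so its degree on the slice is $\pm1$. This proves property 3.

In case (b), the contraction principle solves $v=0$ uniquely for $b$ when $|y|\le2$. The solution $b=\tilde V(A,\xi)$ is $C^2$-close to $\mathcal H(\xi)+A\xi+|y|^2y$. Thus $A\mapsto D_\xi\tilde V(A,0)$ is close to the identity, and by Brouwer's theorem it vanishes at some small $A_*$. Put $V=\tilde V(A_*,\cdot)$ and $b_*=V(0)$. Taylor's formula gives

$$|V(\xi)-b_*-\mathcal H(\xi)|\le|\xi|^3+\tfrac14|\xi|^2\le\tfrac12|\mathcal H(\xi)|\qquad\text{for }|\xi|\le\tfrac14 .$$

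Take $\Omega=\frac18B$ and $\delta\le1/8$. The boundary map in property 3 is then homotopic to the $k$-fold suspension of the Hopf map, and Lemma 5(iii) applies.

In both cases property 1 holds because interior solutions are the zeros of $v$. Property 2 holds because $\langle v,y\rangle>0$ for $2\le|y|\le3$ at the parameter $(0,b_*)$.

*Step 2: a descent map.* Suppose that $(C,F,Y)$ is an exact reformulation. Let $\Pi$ be the projection onto $C$. For $u\in C$ put $q=\Pi(u-\nabla_uF(x,u))-u$, so that $\langle\nabla_uF,q\rangle\le-|q|^2$.

Let $\omega$ be a homeomorphism of $[0,\infty)$ that is a modulus of continuity for $\nabla_uF$ on $X\times C$. Let $G_x(u)$ be the point reached from $u$ by moving the distance $\min\{|q|,\omega^{-1}(|q|/2)\}$ in the direction $q$. Then $G_x(u)\in C$ is continuous in $(x,u)$, and the fixed points of $G_x$ are the stationary points. Along this move the directional derivative of $F$ is at most $-|q|/2$. Hence

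$$F\big(x,u+s(G_x(u)-u)\big)\le F(x,u)-\tfrac s2|G_x(u)-u|^2,\qquad0\le s\le1. \tag{9}$$

Choose a ball $D$, centered at 0, with $C$ in its interior. Define

$$\Theta(x;y,u)=\big(y-Y(x,\Pi u),\ u-G_x(\Pi u)\big).$$

If $\Theta(x;y,u)=0$, then $u\in C$ and $y$ is a solution for $x$. We shall show that, for small $\delta$, the map $\Theta_0(w,y,u)=\Theta(w,b_*;y,u)$ is both essential and not essential on $[-\delta,\delta]\times\Omega\times D$.

*Step 3: $\Theta_0$ is essential.* The argument is in the spirit of the rigidity of indices in [4]. For $0\le s\le1$, $|w|\le1$ and $|y|\le2$ put $(w_s,y_s)=(1-s)(w,y)$ and

$$\Theta_s(w,y,u)=\Theta\big(w_s,\ V(w_s,y_s)-V(w,y)+b_*\,;\ y_s,\ u\big).$$

By property 1, a zero of $\Theta_s$ satisfies $V(w,y)=b_*$ and $u\in C$. At $s=1$,

$$\Theta_1(w,y,u)=\mathcal R(V(w,y)-b_*,u),\qquad\text{where}\quad\mathcal R(e,u)=\Theta(0,V(0,0)-e;0,u).$$

Again by property 1, $\mathcal R$ has no zero on $\Sigma=(40B\times D)\setminus(\{0\}\times\mathrm{int}\,D)$. This set deformation retracts radially onto the sphere $\partial(40B\times D)$. So $\mathcal R:\Sigma\to\mathbb{R}^{m+k}\setminus\{0\}$ has a degree.

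Set $w=0$. The map $\Theta_0(0,\cdot,\cdot)$ is the identity minus a bounded map. By property 2 all its zeros lie in the interior of $2B\times D$, so it has degree 1 there. The same then holds for $\Theta_1(0,\cdot,\cdot)$, whose boundary map factors through $\mathcal R$. Hence $\mathcal R$ has degree $\pm1$.

By Lemma 5(ii), $\mathcal R$ is homotopic on $\Sigma$, without zeros, to a linear isomorphism. Property 3 now shows that $\Theta_1$, and therefore $\Theta_0$, is essential on $[-\delta,\delta]\times\Omega\times D$.

*Step 4: $\Theta_0$ is not essential.* Write $F_w,G_w,Y_w$ for the maps at the parameter $(w,b_*)$. For an integer $j\ge0$ and $0\le s\le1$ define the fractional iterate

$$G_w^{j+s}=\big((1-s)\,\mathrm{id}+sG_w\big)\circ G_w^j .$$

Let $N$ be a large integer. In the definition of $\Theta_0$, first replace $G_w$ by $G_w^\nu$ with $\nu$ running from 1 to $N$. By (9), this does not change the zeros. Then replace it by

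$$G_w^N\circ G_\delta^\nu,\qquad\nu\text{ running from }0\text{ to }N. \tag{10}$$

A fixed point of (10) gives a closed chain of descent steps, first for $F_\delta$ and then for $F_w$. Since the chain is closed, the sum of all the decreases is at most

$$\eta_\delta=2\max_{|w|\le\delta}\ \max_C|F_w-F_\delta|,$$

and $\eta_\delta\to0$ as $\delta\to0$. By (9), each step has length at most $\sqrt{2\eta_\delta}$. At most one step is fractional, and $G_w\to G_0$ uniformly as $w\to0$. By compactness, all points of the chain are therefore arbitrarily close to the fixed point set of $G_0$ when $\delta$ is small. This holds uniformly in $N$ and $\nu$.

For $w=0$ there is no solution on $\partial\Omega$. So the fixed point set of $G_0$ splits into two compact parts, one mapped by $Y_0$ into $\mathrm{int}\,\Omega$ and one mapped outside $\Omega$. Choose disjoint compact neighborhoods $C_1,C_2\subseteq C$ of these parts such that

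$$Y_w(C_1)\subset\mathrm{int}\,\Omega,\qquad Y_w(C_2)\cap\Omega=\emptyset$$

for all small $w$. Fix $\delta$ so small that this holds for $|w|\le\delta$ and that every closed chain lies entirely in $C_1$ or entirely in $C_2$.

A zero of our homotopy with $y\in\Omega$ has $y=Y_w(u)$. So its chain lies in $C_1$, and $y\notin\partial\Omega$. For $w=\pm\delta$ there is no solution in $\Omega$, so $G_{\pm\delta}$ has no fixed point in $C_1$. Hence each full step of $G_{\pm\delta}$ in $C_1$ gives a decrease of at least some $c>0$.

Choose $N>\eta_\delta/c$. Then no closed chain in $C_1$ contains $N$ such steps. So the homotopy has no zeros for $w=\pm\delta$, and it has no zeros at all at the end of (10). Thus $\Theta_0$ is not essential, which contradicts Step 3. □

## 6 Appendix

We state the topological results used above and derive the periodic model of Lemma 2.

Let $m\ge2$, $\mathbb T=\mathbb{R}^m/\mathbb{Z}^m$ and $\iota\in\{0,1\}$. A *formal immersion* on an open set $V\subseteq\mathbb T$ is a pair of smooth maps $p:V\to\mathbb{R}^m$ and $M:V\to GL_m(\mathbb{R})$. It is *holonomic* where $M=\iota I+Dp$. For $\iota=0$, holonomic pairs describe immersions $p$ into $\mathbb{R}^m$. For $\iota=1$, they describe immersions $z\mapsto z+p(z)$ into $\mathbb T$. All families below are smooth, and neighborhoods are uniform in the parameters.

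The next lemma is the relative parametric h-principle for immersions of open manifolds. It goes back to Smale, Hirsch, Poénaru and Phillips, and it is a case of Gromov's theorem on open invariant relations.

**Lemma 3** *(cf. [5, Section 7.2], [10], [18]) Let $V\subseteq\mathbb T$ be open and let $A_0\subset V$ be compact, possibly empty. Suppose that each component of $V\setminus A_0$ contains a path leaving every compact subset of $V$. Consider a family of formal immersions on $V$, parametrized by a compact manifold $Q$. Suppose that it is holonomic near $A_0$, and holonomic on $V$ for parameters near $\partial Q$. Then it can be deformed through such families into one that is holonomic on $V$, by a deformation that is constant near $A_0$ and near $\partial Q$.*

If the family is defined on all of $\mathbb T$ and $A\subset V$ is compact, we may multiply the deformation time by a cutoff function that is supported in $V$ and equal to 1 near $A$. This gives a deformation on $\mathbb T$ which ends in a family that is holonomic near $A$. We use the lemma in this form.

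**Lemma 4** *Let $m\ge2$ and $0<r<1/2$. There are a number $0<\sigma\le1/2$ and a smooth map $P:[0,1]\times(\mathbb{R}/\mathbb{Z})\times\mathbb T\to\mathbb{R}^m$, written $P(\tau,\theta,z)$, such that*

(i) *$P=0$ for $\tau=1$, and $P$ is independent of $\theta$ where $\Delta(z)\ge r$;*

(ii) *if $\Delta(z)\ge r$ or $\mathrm{dist}(z_1-\theta,\mathbb{Z})\le\sigma$, then the singular values of $I+D_zP$ are at least $\sigma$, and for $\tau=0$ those of $D_zP$ are at least 32.*

**Proof.** Put $O=\{z\in\mathbb T\mid\Delta(z)\ge r\}$ and $O_\theta=O\cup\{z_1=\theta\}$. A *loop* is a family $(p_\theta,M_\theta)$, $\theta\in\mathbb{R}/\mathbb{Z}$, of formal immersions on $\mathbb T$ that is independent of $\theta$ near $O$. A loop is *good* if its member with index $\theta$ is holonomic near $O_\theta$, for every $\theta$.

We claim that every loop can be deformed through loops into a good one. We also claim that two good loops which are joined by a path of loops are joined by a path of good loops. To prove both, let $Q$ be a point or $[0,1]$. In the second case make the path constant near its ends.

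First apply Lemma 3 with $A_0=\emptyset$ and $V=\{\Delta>r'\}$, where $r'<r$ is close to $r$. On $V$ the data do not depend on $\theta$, so one deformation serves for all $\theta$. Afterwards all members are holonomic near $O$.

Next translate the member with index $\theta$ by $-\theta$ in the direction $z_1$. This preserves $O$ and carries $O_\theta$ to $O_0$. Apply Lemma 3 with the parameter manifold $Q\times\mathbb{R}/\mathbb{Z}$, with $A_0=O$, and with a thin neighborhood

$$V=\{\Delta>r''\}\cup\{\mathrm{dist}(z_1,\mathbb{Z})<\sigma'\}$$

of $O_0$. The set $V\setminus O$ is connected and reaches the boundary of $V$, so the lemma applies. Now translate back. Nothing has changed near $O$, so the resulting families are loops, and they are good. This proves the claims.

Take $\iota=0$ and deform the constant loop $(0,I)$ into a good loop $(p_\theta,M_\theta)$. Choose $\lambda>0$ so large that all singular values of $\lambda M_\theta(z)$ are at least 33. Then

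$$(\lambda p_\theta,\ I+\lambda M_\theta)$$

is a good loop for $\iota=1$. So is the constant loop $(0,I)$.

These two loops are joined by a path of loops. For the first component use the linear homotopy. For the second, pass through $sI+\lambda M_\theta$ to $\lambda M_\theta$, rescale to $M_\theta$, and reverse the deformation from $I$ to $M_\theta$.

By the second claim there is a path of good loops, parametrized by $\tau\in[0,1]$, from $(\lambda p_\theta,I+\lambda M_\theta)$ to $(0,I)$. Let $P$ be its first component. Then (i) holds. For $z\in O_\theta$ the matrix $I+D_zP$ is invertible, and $D_zP=\lambda M_\theta$ at $\tau=0$. By compactness, (ii) holds for small $\sigma$. □

**Lemma 5** *(cf. [9])*

(i) *If $A$ is a subpolyhedron of a compact polyhedron $A'$, the extendability of a map $A\to\mathbb{R}^l\setminus\{0\}$ to $A'$ depends only on its homotopy class.*

(ii) *Two maps $S^l\to S^l$, $l\ge1$, are homotopic if and only if they have the same degree.*

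(iii) *No iterated suspension of the Hopf map $S^3\to S^2$ is null-homotopic.*
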